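\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem*{TheoremA}{Theorem A}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Control regions and the bang-bang property of time optimal controls for heat equations with time-varying potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time optimal null controls for internally controlled heat equations with bounded potentials depending on space and time. Wang, Xu and Zhang derived the bang-bang property from a density condition on solutions of the adjoint equation, and left open whether this condition always holds. We show that the condition is also necessary, and we determine the control regions for which it holds, in the following setting: $\Omega$ is a smooth bounded domain of dimension at least two, and the control region $\omega$ is delimited in $\Omega$ by a smooth compact hypersurface. The bang-bang property then holds for all bounded potentials, all non-zero initial states and all control bounds admitting an optimal control if and only if every component of $\Omega\setminus\overline\omega$ is a ball. For every other such region, in particular for every smooth $\omega\subset\subset\Omega$, it fails for some initial states and bounds after an arbitrarily small smooth perturbation of any given smooth bounded potential.\\

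\noindent\textbf{2020 AMS Subject Classifications.} 49K20, 93C20, 35K05\\

\noindent\textbf{Keywords.} The bang-bang property, time optimal controls, heat equations, time-varying potentials, Gaussian beams
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded connected open set of class $C^2$, let $\omega\subset\Omega$ be open and non-empty, and let $a\in L^\infty(\Omega\times\R^+)$ be real-valued. We denote by $y(\cdot;y_0,u)$ the solution of
\begin{equation}\label{state}
y_t-\Delta y+ay=\chi_\omega u\ \text{ in }\Omega\times\R^+,\qquad y=0\ \text{ on }\partial\Omega\times\R^+,\qquad y(0)=y_0 .
\end{equation}
The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\omega$ is the norm of $L^2(\omega)$. Throughout, $1<p\le\infty$ and $1/p+1/q=1$. Controls given on $(0,T)$ are extended by zero. For $y_0\in L^2(\Omega)\setminus\{0\}$ and $M>0$, the time optimal control problem $(TP)^{M,p}_{y_0}$ is
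\[
T_p(M,y_0)\triangleq\inf\big\{t>0\ \big|\ y(t;y_0,u)=0\text{ for some }u\text{ with }\|u\|_{L^p(\R^+;L^2(\Omega))}\le M\big\}.
\]
A control which obeys the bound and reaches zero at time $T_p(M,y_0)$ is called optimal.

\begin{Definition}
Put $T^*=T_p(M,y_0)$. Problem $(TP)^{M,p}_{y_0}$ has the bang-bang property if optimal controls exist and each of them satisfies the following. For $p=\infty$: $\|\chi_\omega u(t)\|=M$ a.e.\ in $(0,T^*)$. For $p<\infty$: $\|\chi_\omega u\|_{L^p(0,T^*;L^2(\Omega))}=M$ and $\chi_\omega u(t)\ne0$ a.e.\ in $(0,T^*)$.
\end{Definition}

The minimal norm
\[
N_p(T,y_0)\triangleq\inf\big\{\|u\|_{L^p(0,T;L^2(\Omega))}\ \big|\ y(T;y_0,u)=0\big\}
\]
decreases, as $T\to\infty$, to a limit $\widehat N_p(y_0)$. Optimal controls exist exactly when $M>\widehat N_p(y_0)$ (see \cite[Proposition 4.1]{WXZ}). We shall say that \emph{$(BB)_p$ holds for $a$} if $(TP)^{M,p}_{y_0}$ has the bang-bang property for all $y_0\neq0$ and all $M>\widehat N_p(y_0)$.

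The adjoint equation is
\begin{equation}\label{adjoint}
\varphi_t+\Delta\varphi-a\varphi=0\ \text{ in }\Omega\times(0,T),\qquad\varphi=0\ \text{ on }\partial\Omega\times(0,T),
\end{equation}
and $\varphi(\cdot;T,z)$ is its solution with $\varphi(T)=z$. Let $Y_{T,q}$ be the closure of $\{\chi_\omega\varphi(\cdot;T,z)\mid z\in L^2(\Omega)\}$ in $L^q(0,T;L^2(\omega))$, and let
\[
Z_{T,q}\triangleq\big\{\chi_\omega\psi\in L^q(0,T;L^2(\omega))\ \big|\ \psi\in C([0,T);L^2(\Omega))\text{ solves \eqref{adjoint}}\big\}.
\]
One always has $Y_{T,q}\subset Z_{T,q}$ (see \cite[Lemma 2.1]{WXZ}). Our starting point is the following result of Wang, Xu and Zhang.

\begin{TheoremA}[{\cite[Theorem 1.2]{WXZ}}]
Property $(BB)_p$ holds for $a$, provided that
\begin{equation}\label{YZ}
Y_{T,q}=Z_{T,q}\quad\text{for all }T>0 .
\end{equation}
\end{TheoremA}

They verified \eqref{YZ} for $a=a_1(x)+a_2(t)$ and left the general case open (see \cite[Remark 1.2]{WXZ}). We answer this question under the following regularity assumption.

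\medskip
\noindent\textbf{(G)} $d\ge2$, $\partial\Omega$ is of class $C^\infty$, and $\partial\omega\cap\Omega$ is a compact $C^\infty$ hypersurface (not necessarily connected), with $\omega$ locally on one side of it.
\medskip

This covers all smooth $\omega\subset\subset\Omega$, as well as smooth neighborhoods in $\Omega$ of some or all components of $\partial\Omega$. Our main results are the next three theorems. The first does not need (G).

\begin{Theorem}\label{th1}
Property $(BB)_p$ holds for $a$ if and only if \eqref{YZ} holds.
\end{Theorem}

\begin{Theorem}\label{th2}
Assume {\rm(G)} and fix $p\in(1,\infty]$. The following are equivalent:

$(i)$ $(BB)_p$ holds for every $a\in L^\infty(\Omega\times\R^+)$;

$(ii)$ $(BB)_p$ holds for every bounded $a\in C^\infty(\overline\Omega\times[0,\infty))$;

$(iii)$ \eqref{YZ} holds for every $a\in L^\infty(\Omega\times\R^+)$;

$(iv)$ every connected component of $\Omega\setminus\overline\omega$ is a ball.
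\end{Theorem}

\begin{Theorem}\label{th3}
Assume {\rm(G)}, and suppose that some component of $\Omega\setminus\overline\omega$ is not a ball.

$(i)$ Let $a_0\in C^\infty(\overline\Omega\times[0,\infty))$ be bounded, and let $k\in\mathbb N$ and $0<\varepsilon<T$. There is a smooth potential $a$, with $a=a_0$ for $t\notin(T-\varepsilon,T)$ and $\|a-a_0\|_{C^k}<\varepsilon$, such that $Y_{T,q}\ne Z_{T,q}$ for all $q\in[1,\infty)$. For each $p$ there are $y_0\neq 0$ and a non-empty open interval of bounds $M$ for which $(TP)^{M,p}_{y_0}$ has optimal time $T$, has infinitely many optimal controls, and lacks the bang-bang property.

$(ii)$ Let $0<M_1<M_2$. There are a smooth bounded potential and a state $y_0\ne0$ such that, for all $p\in(1,\infty]$ and $M\in[M_1,M_2]$, problem $(TP)^{M,p}_{y_0}$ has an optimal control of norm less than $M_1$.
\end{Theorem}

\begin{Remark}
$(i)$ Under {\rm(G)}, a component of $\Omega\setminus\overline\omega$ which is a ball has its closure in $\Omega$. Otherwise its boundary would be a component of $\partial\Omega$, and the ball would be $\Omega$ itself. Hence Theorem \ref{th3} applies to every smooth $\omega\subset\subset\Omega$. It also applies when $\Omega\setminus\overline\omega$ is an ellipsoid other than a ball, however small.

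$(ii)$ We do not treat control regions for which the closure of $\partial\omega\cap\Omega$ meets $\partial\Omega$.
\end{Remark}

For time-invariant equations and $p=\infty$, the bang-bang property follows from null controllability on measurable sets of times, combined with a shift in time; see \cite{MS,Wang}, and \cite{WZh} for abstract time-invariant systems. The corresponding observability estimates hold for bounded time-varying potentials \cite{PW,PWZ}, and were recently extended to arbitrary space-time sets of positive measure \cite{MWCZ}. They give the bang-bang property when the final time is fixed. Theorem \ref{th3} shows that they cannot give it for $(TP)^{M,p}_{y_0}$ in general. For time-varying equations, the closest earlier result known to us is Theorem A. We refer to \cite{WWXZ} for an account of the subject.

Condition \eqref{YZ} says that $\langle y(t),\psi(t)\rangle\to0$ as $t\to T$, whenever $y$ is steered to zero at time $T$ and $\chi_\omega\psi\in Z_{T,q}$. It thus compares the decay of $y$ with the growth of $\psi$. In a ball the two exponential rates match. To prove this we use the limiting Carleman weight with which Dard\'e and Ervedoza \cite{DE} studied the free heat equation on an interval, together with Appell's transformation. We then shift time, as was done for separated potentials in \cite{WXZ}, following \cite{WZ}.

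In any other region we find weights for which $y\psi$ may grow exponentially. They come from a quasilinear equation whose solution is quadratic only on balls, in the spirit of Weinberger's argument \cite{Wei}. We realize the weights by sums of Gaussian beams. Single beams are built as in H\"ormander's work on non-solvability \cite[Chapter VI]{H1} (see also \cite{Ra}). We then correct $y$, $\psi$ and the potential simultaneously, using two Liouville theorems and the iteration of Graves \cite{Gr}.

Section 2 contains the proof of Theorem \ref{th1}, and Section 3 deals with balls. Section 4 constructs the weights and the approximate solutions. Section 5 constructs the potentials and proves Theorems \ref{th3} and \ref{th2}.

\section{The necessity of the condition (\ref{YZ})}

We use the backward uniqueness for \eqref{adjoint} and two further known facts. The first is the observability estimate (see \cite[Proposition 3.2]{FZ})
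\begin{equation}\label{obs}
\|\varphi(t;T,z)\|\le C(t,T)\|\chi_\omega\varphi(\cdot;T,z)\|_{L^1(t,T;L^2(\omega))},\qquad0\le t<T .
\end{equation}
The second is the duality formula (see \cite[Lemma 3.1]{WXZ})
\begin{equation}\label{dual}
N_p(T,y_0)=\sup_{\zeta\in\mathcal C}\langle y_0,\zeta\rangle,\qquad
\mathcal C\triangleq\big\{\varphi(0;T,z)\ \big|\ \|\chi_\omega\varphi(\cdot;T,z)\|_{L^q(0,T;L^2(\omega))}\le1\big\}.
\end{equation}

\begin{Lemma}\label{gap}
Suppose that $y(T;y_0,u_0)=0$, that $\chi_\omega\psi\in Z_{T,q}$, and that
\[
\|u_0\|_{L^p(0,T;L^2(\Omega))}<M,\qquad M\|\chi_\omega\psi\|_{L^q(0,T;L^2(\omega))}<|\langle y_0,\psi(0)\rangle| .
\]
Then $M>\widehat N_p(y_0)$, $T_p(M,y_0)=T$, and $u_0$ is optimal. Moreover, $(TP)^{M,p}_{y_0}$ has infinitely many optimal controls and lacks the bang-bang property.
\end{Lemma}

\begin{proof}
Clearly $\widehat N_p(y_0)\le N_p(T,y_0)<M$. If $y(T';y_0,u)=0$ with $T'<T$, then
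\[
\langle y_0,\psi(0)\rangle=-\int_0^{T'}\langle u,\chi_\omega\psi\rangle\dd t,
\]
so $u$ has norm greater than $M$. Thus $T_p(M,y_0)=T$, and $u_0$ is optimal but not bang-bang. The control $u_0+(\partial_t-\Delta+a)\zeta$ is optimal as well, for every sufficiently small $\zeta\in C_c^\infty(\omega\times(0,T))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Sufficiency is Theorem A. Conversely, let $\chi_\omega\psi\in Z_{T,q}\setminus Y_{T,q}$ have norm one. We claim that $\psi(0)\notin\overline{\mathcal C}$.

Otherwise there are $\varphi_n=\varphi(\cdot;T,z_n)$ with $\|\chi_\omega\varphi_n\|_{L^q(0,T;L^2(\omega))}\le1$ and $\varphi_n(0)\to\psi(0)$. By \eqref{obs} and parabolic smoothing, a subsequence converges in $C([0,T'];L^2(\Omega))$, for every $T'<T$, to a solution of \eqref{adjoint}. This solution is $\psi$, by backward uniqueness. Hence
\[
\limsup_{n\to\infty}\int_{T'}^T\|\varphi_n\|_\omega^q\dd t\le1-\int_0^{T'}\|\psi\|_\omega^q\dd t=\int_{T'}^T\|\psi\|^q_\omega\dd t .
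\]
Letting $T'\to T$ shows that $\chi_\omega\varphi_n\to\chi_\omega\psi$ in $L^q(0,T;L^2(\omega))$, which is impossible.

Since $\mathcal C$ is convex, the claim and \eqref{dual} give $y_0\neq0$ with $N_p(T,y_0)<\langle y_0,\psi(0)\rangle$. Lemma \ref{gap} applies to every $M$ strictly between these two numbers.
\end{proof}

\section{The case of balls}

From now on $T$ is fixed, and we often use $s=T-t$ as the time variable. In this section $a$ is merely bounded. Let $B=B(0,R)$ be disjoint from $\omega$, with $\overline B\subset\Omega$ and $\{R<|x|<R+R_0\}\subset\omega$. Put
\[
w=\frac{R^2-|x|^2}{4s},\qquad(\mathcal T_\pm f)(X,\tau)=s^{d/2}(e^{\pm w}f)(sX,s),\qquad\tau=\frac1s .
\]
Then $\|\mathcal T_\pm f(\tau)\|_{L^2(\R^d)}=\|e^{\pm w}f(s)\|_{L^2(\R^d)}$, and a direct computation gives
\begin{equation}\label{appell}
(\pm\partial_\tau+\mathcal H)\mathcal T_\pm f=\tau^{-2}\,\mathcal T_\pm\big[(\mp\partial_s-\Delta)f\big],\qquad\mathcal H\triangleq-\Delta_X-R^2/4 .
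\end{equation}
We write $\Pi_E$ for the Fourier multiplier $\chi_E(\xi)$. Norms of functions on $\R^d$ are those of $L^2(\R^d)$.

\begin{Lemma}\label{band}
Given $\Lambda,\kappa>0$, there are $\tau_0,C>0$ such that, for $\tau\ge\tau_0$ and $W\in L^2(\R^d)$ supported in $\{|X|\le\Lambda\tau\}$,
\[
\|W\|\le C\|\Pi_{|\xi|\le R/2}W\|+2\|\Pi_{|\xi|\ge R/2+\kappa/\tau}W\| .
\]
\end{Lemma}

\begin{proof}
Let $I=(-1,\kappa)$ and $[g]^2=\sum_{n\ge0}(2\Lambda)^{-2n}\|g^{(n)}\|^2_{L^2(I)}$. The set $\{[g]\le1\}$ is compact in $L^2(I)$ and consists of analytic functions. Arguing by contradiction, we obtain for each $\varepsilon>0$
\begin{equation}\label{ehr}
\|g\|^2_{L^2(I)}\le\varepsilon[g]^2+C_\varepsilon\|g\|^2_{L^2(-1,0)} .
\end{equation}
Let $g_\theta(\zeta)=\widehat W((R/2+\zeta/\tau)\theta)$ for $\theta\in\mathbb S^{d-1}$. For large $\tau$ the radii involved lie in $[R/4,R]$. Polar coordinates and Plancherel's theorem give
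\[
\int\|g^{(n)}_\theta\|^2_{L^2(I)}\dd\theta\le C\tau^{1-2n}\big\||X|^nW\big\|^2\le C\tau\Lambda^{2n}\|W\|^2,
\]
with $C$ independent of $n$. Integrating \eqref{ehr} in $\theta$, with $\varepsilon$ small, we get
\[
\|\Pi_{R/2<|\xi|<R/2+\kappa/\tau}W\|\le\tfrac12\|W\|+C\|\Pi_{|\xi|\le R/2}W\|,
\]
and the lemma follows.
\end{proof}

\begin{Lemma}\label{decay}
Let $u\in L^p(0,T;L^2(\Omega))$ and $y=y(\cdot;0,u)$, with $y(T)=0$. Extend $u$ and $y$ by zero for $t>T$, and put $y_\varepsilon(t)=y(t+\varepsilon)$. Then, for some $s_1>0$,
\[
\sup_{0<\varepsilon<T}\|s^{-1}e^wy_\varepsilon\|_{L^p(0,s_1;L^2(B))}<\infty .
\]
\end{Lemma}

\begin{proof}
Take $\chi\in C_c^\infty(B(0,R+R_0))$ equal to $1$ near $\overline B$. Put $W=\mathcal T_+(\chi y_\varepsilon)$ and $n(s)=\|W(1/s)\|$. Let $f(s)$ be the norm of $\chi\chi_\omega u_\varepsilon-2\nabla\chi\cdot\nabla y_\varepsilon-y_\varepsilon\Delta\chi$, where $u_\varepsilon(t)=u(t+\varepsilon)$. Since $\|\nabla e^{t\Delta}\|\le Ct^{-1/2}$, Duhamel's formula shows that $f$ is bounded in $L^p(0,T)$, uniformly in $\varepsilon$. As $w\le0$ outside $B$, \eqref{appell} gives $(\partial_\tau+\mathcal H)W=F$, with $\|F\|\le s^2(f+\|a\|_\infty n)$.

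We have $W=0$ for $\tau\ge1/\varepsilon$. Solving backward for low frequencies and forward for high frequencies, we find
\begin{align*}
\|\Pi_{|\xi|\le R/2}W(\tau)\|&\le\int_\tau^\infty\|F\|\dd\tau',\\
\|\Pi_{|\xi|\ge R/2+\kappa/\tau}W(\tau)\|&\le e^{-R\kappa/2}\|W(\tau/2)\|+\int_{\tau/2}^\tau\|F\|\dd\tau' .
\end{align*}
Choose $\kappa$ with $2e^{-R\kappa/2}\le1/8$. By Lemma \ref{band}, the function $N(s)=n(s)/s$ satisfies, for small $s$,
\[
N(s)\le\frac14N(2s)+\frac Cs\int_0^{2s}\big(f(\sigma)+\sigma N(\sigma)\big)\dd\sigma .
\]
Since $p>1$, Hardy's inequality yields
\[
\|N\|_{L^p(0,s_1)}\le(\tfrac14+Cs_1)\|N\|_{L^p(0,2s_1)}+C.
\]
Fix $s_1$ with $Cs_1\le1/4$. The function $N$ is bounded for each $\varepsilon$, and is bounded on $(s_1,2s_1)$ uniformly in $\varepsilon$. The estimate follows by absorption.
\end{proof}

\begin{Lemma}\label{growth}
If $\chi_\omega\psi\in Z_{T,q}$, then $se^{-w}\psi\in L^q(0,s_1;L^2(B))$ for some $s_1>0$.
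\end{Lemma}

\begin{proof}
Suppose first that $\psi$ is continuous in $L^2(\Omega)$ up to $s=0$. Let $\chi(x,s)=\chi_1((|x|-R)/s)$, where $\chi_1$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. For small $s$, the function $e^{-w}$ is bounded on the support of $\chi$. Thus $W=\mathcal T_-(\chi\psi)$ is bounded in $L^2(\R^d)$ as $\tau\to\infty$. Put $n(s)=\|W(1/s)\|$.

Interior parabolic estimates give
\[
|\psi(x,s)|+s|\nabla\psi(x,s)|\le Cs^{-d-2}\int_{s-s^2}^s\int_{B(x,s)}|\psi|\dd x'\dd\sigma .
\]
If $R+s\le|x|\le R+2s$, then $B(x,s)\subset\omega$. By Young's inequality,
\[
\|(\chi_s-\Delta\chi)\psi-2\nabla\chi\cdot\nabla\psi\|\le Cs^{-2}f(s),\qquad f(s)\triangleq s^{-2}\int_{s-s^2}^s\|\psi(\sigma)\|_\omega\dd\sigma .
\]
Schur's test gives $\|f\|_{L^q(0,s_1)}\le C\|\psi\|_{L^q(0,s_1;L^2(\omega))}$. By \eqref{appell}, $(-\partial_\tau+\mathcal H)W=F$ with $\|F\|\le C(f+s^2n)$.

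Fix $\tau>\tau_1=1/s_1$. On the spectral subspace $\mathcal H\le1/\tau$ we solve forward from $\tau_1$, and the propagators have norm at most $e$. On the subspace $\mathcal H>1/\tau$ we solve backward from infinity, using that $W$ is bounded. This gives
\[
\|W(\tau)\|\le e\|W(\tau_1)\|+e^2\int_{\tau_1}^\infty e^{-\tau'/\tau}\|F(\tau')\|\dd\tau' .
\]
Thus $N(s)=sn(s)$ satisfies
\[
N(s)\le e\,s\,n(s_1)+C\int_0^{s_1}s\sigma^{-2}e^{-s/\sigma}\big(f(\sigma)+\sigma N(\sigma)\big)\dd\sigma .
\]
The kernel $s\sigma^{-2}e^{-s/\sigma}$ has integral one over $\R^+$ in each variable. So it defines a contraction on $L^q$. Taking $s_1$ small, in terms of $\|a\|_\infty$ and the geometry only, we obtain
\[
\|N\|_{L^q(0,s_1)}\le C\big(\|\psi|_{s=s_1}\|+\|\psi\|_{L^q(0,s_1;L^2(\omega))}\big).
\]
In the general case, apply this to $s\mapsto\psi(s+\varepsilon)$ and use Fatou's lemma.
\end{proof}

\begin{Proposition}\label{balls}
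Assume {\rm(G)}. If every component of $\Omega\setminus\overline\omega$ is a ball, then \eqref{YZ} holds for all $a\in L^\infty(\Omega\times\R^+)$ and all $q\in[1,\infty)$.
\end{Proposition}

\begin{proof}
The annihilator of $Y_{T,q}$ in $L^p(0,T;L^2(\omega))$ consists of the controls $u$ with $y(T;0,u)=0$. By the Hahn--Banach theorem, it suffices to show that $\int_0^T\langle u,\chi_\omega\psi\rangle\dd t=0$ for every such $u$ and every $\chi_\omega\psi\in Z_{T,q}$.

We keep the notation of Lemma \ref{decay} and put $a_\varepsilon(t)=a(t+\varepsilon)$. Since $y_\varepsilon$ vanishes for $t\ge T-\varepsilon$,
\[
0=\langle y(\varepsilon),\psi(0)\rangle+\int_0^T\langle u_\varepsilon,\chi_\omega\psi\rangle\dd t+\int_0^T\langle(a-a_\varepsilon)y_\varepsilon,\psi\rangle\dd t .
\]
As $\varepsilon\to0$, the first term tends to zero. The second tends to $\int_0^T\langle u,\chi_\omega\psi\rangle\dd t$, by the continuity of translations in $L^q$.

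In the third term, the integral over $(0,T-\eta)$ tends to zero for each $\eta>0$. Indeed, $(a-a_\varepsilon)y_\varepsilon=ay_\varepsilon-(ay)_\varepsilon\to0$ in $L^2(\Omega\times(0,T))$. There are finitely many balls $B$, each with its own weight $w$. By Lemma \ref{decay}, the integral over $(T-\eta,T)$ is at most
\[
C\int_{T-\eta}^T\|\psi\|_\omega\dd t+C\sum_B\|se^{-w}\psi\|_{L^q(0,\eta;L^2(B))},
\]
uniformly in $\varepsilon$. By Lemma \ref{growth}, this tends to zero with $\eta$.
\end{proof}

\section{Weights and approximate solutions}

In Sections 4 and 5 we assume (G) and fix a component $D$ of $\Omega\setminus\overline\omega$ which is not a ball. Its boundary is the disjoint union of the compact hypersurfaces $\Gamma_0=\partial D\cap\Omega\ne\emptyset$ and $\Gamma=\partial D\cap\partial\Omega$. The set $\Gamma$ may be empty. We write $\partial_n$ for the inner normal derivative. For a function $\Phi$ and $\theta\in\mathbb S^{d-1}$, set
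\[
v=\nabla\Phi,\qquad r^2=|\nabla\Phi|^2-\Phi,\qquad H=\nabla^2\Phi-\tfrac12I,\qquad\beta(x,\theta)=r^2H(\theta,\theta)+H(v,v).
\]
Matrices are identified with bilinear forms, and $\mathsf B:H=\tr(\mathsf BH)$.

\begin{Lemma}\label{middle}
There are $\Phi\in C^\infty(\overline D)$ and a smooth field $\mathsf B$ of positive definite matrices of trace one on $\overline D$ such that $\Phi<0$ in $D$, $\Phi=0$ on $\Gamma_0$, $\partial_n\Phi=0$ on $\Gamma$, $r^2>0$ on $\overline D$, and
\begin{equation}\label{mid}
r^2\,\mathsf B:H+H(v,v)=0\quad\text{on }\overline D .
\end{equation}
Moreover, $H\not\equiv0$ in $D$.
\end{Lemma}

\begin{proof}
For $0<\delta\le1$ and $f\in L^\infty(D)$, let $\mathcal S_\delta f\in W^{1,2d+2}(D)$ be the variational solution of
\[
\operatorname{div}\big((\delta^2+|\nabla\Phi|^2)^d\nabla\Phi\big)=f\ \text{ in }D,\qquad\Phi=0\ \text{ on }\Gamma_0,\qquad\partial_n\Phi=0\ \text{ on }\Gamma .
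\]
If $|f|\le1$, the energy estimate and Sobolev's embedding bound $\mathcal S_\delta f$ in $L^\infty(D)$, uniformly in $\delta$. Bounded weak solutions of this equation with $|f|\le1$ satisfy $C^{1,\alpha}$ estimates independent of $\delta\in(0,1]$. These hold in the interior \cite{To}, and up to the boundary under a Dirichlet or a conormal condition \cite[Theorems 1 and 2]{Li}. We use them separately near the disjoint sets $\Gamma_0$ and $\Gamma$. Since $\mathcal S_\delta f=\lambda\mathcal S_{\delta/\lambda}(\lambda^{-2d-1}f)$ for $\lambda\ge1$, we get
\[
\|\mathcal S_\delta f\|_{C^{1,\alpha}(\overline D)}\le C(1+\|f\|_\infty)^{1/(2d+1)} .
\]
Put
\[
\mathsf A_\delta(v)=I+\frac{2d\,v\otimes v}{\delta^2+|v|^2},\qquad f_\delta(v)=\frac12(\delta^2+|v|^2)^d\tr\mathsf A_\delta(v).
\]
Then $0<f_\delta(v)\le C(1+|v|)^{2d}$. So $\Phi\mapsto\mathcal S_\delta f_\delta(\nabla\Phi)$ is a continuous compact map of a ball of $C^1(\overline D)$ into itself, and the radius is independent of $\delta$. Schauder's theorem gives fixed points $\Phi_\delta$, which are bounded in $C^{1,\alpha}(\overline D)$. As $\delta>0$, they belong to $C^\infty(\overline D)$ by elliptic regularity, and
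\begin{equation}\label{AH}
\mathsf A_\delta(\nabla\Phi_\delta):\big(\nabla^2\Phi_\delta-\tfrac12I\big)=0 .
\end{equation}

Testing with the positive part of $\Phi_\delta$ shows that $\Phi_\delta\le0$. By \eqref{AH} and the maximum principle,
\[
\Phi_\delta\le(|x-x_0|^2-R^2)/4\quad\text{in every ball }B(x_0,R)\subset D.
\]
These inequalities pass to a $C^1$ limit $\Phi_0$ along a sequence $\delta\to0$. So $\Phi_0<0$ in $D$. By the interior ball condition, $\nabla\Phi_0\ne0$ at each boundary point where $\Phi_0=0$. Thus $|\nabla\Phi_0|^2-\Phi_0>0$ on $\overline D$. We can therefore fix $\delta$ such that $\Phi=\Phi_\delta$ has $r^2\ge\delta^2$ on $\overline D$.

Let $c=(r^2+|v|^2)/\tr\mathsf A_\delta(v)$ and $\mathsf B=r^{-2}(c\,\mathsf A_\delta(v)-v\otimes v)$. Then $\tr\mathsf B=1$, and \eqref{AH} gives \eqref{mid}. Since $r^2\ge\max\{\delta^2,|v|^2\}$,
\[
r^2\mathsf B=cI+\Big(\frac{2(r^2+|v|^2)}{\delta^2+3|v|^2}-1\Big)v\otimes v\ge cI .
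\]

Finally, suppose that $H\equiv0$. Then $\Phi=(|x-x_0|^2-R^2)/4$ for some $x_0$ and $R>0$. The compact hypersurface $\Gamma_0$ lies in the sphere $\partial B(x_0,R)$, so it is the whole sphere. If $\Gamma\neq\emptyset$, then $\partial_n\Phi\ne0$ at a point of $\Gamma$ farthest from $x_0$, which is false. Hence $D=B(x_0,R)$, a contradiction.
\end{proof}

Below, $v_\pm,r_\pm,\beta_\pm$ are the quantities associated with $\Phi_\pm$.

\begin{Lemma}\label{weights}
There are $\Phi_\pm\in C^\infty(\R^d)$ such that:

$(a)$ $r_\pm^2>0$ and $\max_\theta(\pm\beta_\pm(x,\theta))>0$ for $x\in\overline D$;

$(b)$ $(v_+,r_+)\ne(v_-,r_-)$ at each point of $\overline D$;

$(c)$ $\Phi_+<0$ on $\overline D$, $\Phi_->0$ on $\Gamma_0$, and $\pm\partial_n\Phi_\pm>0$ on $\Gamma$;

$(d)$ $\gamma\triangleq\max_{\overline D}(\Phi_+-\Phi_-)$ is positive and is attained at a point $x^*\in D$.
\end{Lemma}

\begin{proof}
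Take $\Phi$ and $\mathsf B$ from Lemma \ref{middle}, and a ball $B_1\subset\subset D$ with $H\ne0$ on $\overline B_1$. Let $\mathcal N[\Phi]$ denote the left side of \eqref{mid}, with $\mathsf B(x)$ now fixed. It is a convex combination, with positive coefficients, of the values of $\beta(x,\cdot)$ on any eigenbasis of $\mathsf B(x)$.

On $\overline B_1$ the matrix $H$ is not a multiple of $I$, since otherwise \eqref{mid} would give $H=0$. So $\mathsf B:H$ lies strictly between the extreme eigenvalues of $H$, and
\begin{equation}\label{saddle}
\min_\theta\beta<0<\max_\theta\beta\quad\text{on }\overline B_1 .
\end{equation}

By the lemma of Fursikov and Imanuvilov (see \cite{FI} and \cite[Lemma 2.68]{Co}), there is $g_0\in C^\infty(\overline D)$ with $g_0>0$ in $D$, $g_0=0$ on $\partial D$, and $\nabla g_0\ne0$ on $\overline D\setminus B_1$. Let $g=e^{\kappa g_0}-2$. The linearization $\mathcal L$ of $\mathcal N$ at $\Phi$ has the elliptic principal part $(r^2\mathsf B+v\otimes v):\nabla^2$. Hence, for large $\kappa$, we have $\mathcal Lg>0$ on $\overline D\setminus B_1$ and $g>0$ on $\overline B_1$. In particular, $(g,\nabla g)$ never vanishes. Also, $g=-1$ and $\partial_ng>0$ on $\partial D$.

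Set $\Phi_\pm=\Phi\pm\varepsilon g$ with $\varepsilon>0$ small, and extend these functions smoothly. We have $\pm\mathcal N[\Phi_\pm]=\varepsilon\mathcal Lg+O(\varepsilon^2)>0$ on $\overline D\setminus B_1$. Together with \eqref{saddle}, this gives $(a)$. Property $(b)$ is equivalent to $(g,\nabla g)\ne0$. Since $\Phi<0$ in $D$ and $g<0$ near $\partial D$, properties $(c)$ and $(d)$ also hold.
\end{proof}

Let
\[
V=\{x\in\overline\Omega\mid\dist(x,D)<\varrho\},\qquad K=\{x\in\overline\Omega\mid\dist(x,D)\le2\varrho\}.
\]
We take $\varrho$ so small that $(a)$, $(b)$ and $\Phi_+<0$ hold on $K$, that $\Phi_->0$ on $K\setminus(D\cup\Gamma)$, and that $K\cap\partial\Omega=\Gamma$ and $K\setminus\overline D\subset\omega$. Then $\Phi_+-\Phi_-\le\gamma$ on $K$.

Fix $a_0$ as in Theorem \ref{th3}. We regard it as a function of $(x,s)$ and extend it smoothly. Put
\[
P_\pm=\mp\partial_s-\Delta+a_0,\qquad w_\pm=\pm\Phi_\pm/s .
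\]
Thus $P_+$ is the operator of \eqref{state} and $P_-$ that of \eqref{adjoint}, with $a=a_0$. The conjugated operators are
\begin{equation}\label{L}
L_\pm\triangleq s^2e^{-w_\pm}P_\pm e^{w_\pm}=\mp\big(s^2\partial_s+2s\,v_\pm\cdot\nabla\big)-s^2\Delta-r_\pm^2\mp s\Delta\Phi_\pm+s^2a_0 .
\end{equation}

Choose $c_0>0$ with $\max_\theta(\pm\beta_\pm)\ge2c_0$ on $K$. We call $\theta$ \emph{admissible} at $x_0\in K$, for the sign $\pm$, if $\pm\beta_\pm(x_0,\theta)\ge c_0$. There is $\delta_1>0$ such that the admissible directions always contain a spherical cap of radius $\delta_1$. Given a \emph{center} $(x_0,h)\in K\times(0,1)$, write
\[
\lambda=s/h-1,\qquad\mathsf d^2=(|x-x_0|^2+\lambda^2)/h,\qquad\rho=\dist(x,\partial\Omega).
\]
The notation $O(h^\infty)$ means $O(h^N)$ for every $N$.

\begin{Lemma}\label{beam}
Fix a sign. For $x_0\in K$, $\theta$ admissible at $x_0$ and $h$ small, there is a real function $\mathfrak g\in C^\infty(\overline\Omega\times\R^+)$, vanishing on $\partial\Omega$ and for $|\lambda|\ge1/2$, such that
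\[
|\mathfrak g|\le Ce^{-c\mathsf d^2},\qquad L_\pm\mathfrak g=O(h^\infty).
\]
For each $R_1$ and all sufficiently small $h$,
\[
\big|\mathfrak g-\Re e^{E/h}\big|\le C\big(h^{1/4}+e^{-c\rho/h}\big)\quad\text{where }\mathsf d\le R_1 .
\]
Here $E(x,\lambda)$ is bounded in $C^2$ near $(x_0,0)$, satisfies $-C\mathsf d^2\le\Re E/h\le-c\mathsf d^2$ there, and
\[
\nabla_xE(x_0,0)=\pm ir_\pm\theta,\qquad\partial_\lambda E(x_0,0)=\mp2ir_\pm v_\pm\cdot\theta,
\]
with $r_\pm,v_\pm$ taken at $x_0$. All bounds are uniform in $x_0$ and $\theta$.
\end{Lemma}

\begin{proof}
We drop the subscript $\pm$ and evaluate $v,r,H,\beta$ at $x_0$. Products of complex vectors are bilinear.

\emph{Step 1. The phase.} Let $\eta=r\theta$, $\zeta=v+i\eta$ and $\varepsilon_0=c_0/(2\max_Kr^2)$. Define
\[
\mathsf K=\frac{Hv\otimes\eta+\eta\otimes Hv}{r^2}-\frac{H(v,\eta)}{r^4}\,\eta\otimes\eta,\qquad\mathsf M=\tfrac12I+H\mp\varepsilon_0I+i\mathsf K .
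\]
Then $\mathsf K\eta=Hv$. With $x_\lambda=x-x_0-2\lambda\zeta$, put
\[
S(x,\lambda)=\Phi(x_0)+\zeta\cdot(x-x_0)-\lambda\,\zeta\cdot\zeta+\tfrac12x_\lambda\cdot\mathsf M(I+2\lambda\mathsf M)^{-1}x_\lambda .
\]
Differentiation shows that $S_\lambda+\nabla S\cdot\nabla S=0$ for small $\lambda$. Let $E=\pm(S-\Phi/(1+\lambda))$. Since $\Re(\zeta\cdot\zeta)=\Phi(x_0)$, the function $E$ vanishes at $(x_0,0)$ and has the stated first derivatives there.

The second differential of $\Phi/(1+\lambda)-\Re S$ at $(x_0,0)$, in the direction $(\xi,\lambda)$, is
\[
H(\xi,\xi)-\Re\big[(H\mp\varepsilon_0I+i\mathsf K)(\xi-2\lambda\zeta,\xi-2\lambda\zeta)\big].
\]
Write $\xi=\xi'+2\lambda v$. The mixed terms cancel because $\mathsf K\eta=Hv$, and the expression becomes
\[
\pm\varepsilon_0|\xi'|^2+4\lambda^2\big(\beta(x_0,\theta)\mp\varepsilon_0r^2\big).
\]
By admissibility, $\Re E\le-c(|x-x_0|^2+\lambda^2)$ on a ball of a fixed small radius $\delta_0$ about $(x_0,0)$. Let $\chi(x,\lambda)$ be a cut-off supported in this ball and equal to $1$ on the ball of half the radius.

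\emph{Step 2. The amplitude.} For any $A(x,\lambda)$,
\[
e^{\mp S/h}P_\pm(Ae^{\pm S/h})=\mp h^{-1}(A_\lambda+2\nabla S\cdot\nabla A+A\Delta S)-\Delta A+a_0A .
\]
Fix $N$. We solve recursively for the Taylor coefficients of $A$ in $\lambda$. This gives a polynomial $A=1+O(\lambda)$ in $\lambda$ for which the right side is $O(h^{-1}\lambda^{2N})$. Its coefficients are bounded in $C^\infty$ uniformly in $h$. Thus $\mathfrak g_0=\chi Ae^{E/h}$ satisfies
\[
|L_\pm\mathfrak g_0|\le C_Nh^{N+1},\qquad|\mathfrak g_0-\chi e^{E/h}|\le C_Nh^{1/2}e^{-c\mathsf d^2}.
\]

\emph{Step 3. The boundary condition.} For small $\delta_0$, the support of $\chi$ can meet $\partial\Omega$ only in $\Gamma$. Suppose that it does. Use normal coordinates $(x',\rho)$ with $x'\in\Gamma$, and put $\hat\rho=\rho/h$. By Lemma \ref{weights}$(c)$, $\nu(x',\lambda)\triangleq\pm\partial_nS$ has real part at least $c>0$ on the support of $\chi$, and $w_\pm$ increases with $\rho$ near $\Gamma$.

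Let $S_\Gamma(x',\lambda)$ be the restriction of $S$ to $\Gamma$. The equation for $S$ and Taylor's formula give
\[
h^2e^{\mp S_\Gamma/h}P_\pm e^{\pm S_\Gamma/h}=-\partial_{\hat\rho}^2+\nu^2+\sum_{j=1}^Nh^jD_j+h^{N+1}\widetilde D .
\]
The $D_j$ are differential operators in $(x',\lambda,\hat\rho)$ whose coefficients are polynomials in $\hat\rho$. The coefficients of $\widetilde D$ grow at most polynomially in $\hat\rho$. The $D_j$ preserve the class of functions $\pi e^{-\nu\hat\rho}$, where $\pi$ is a polynomial in $\hat\rho$ with smooth coefficients. Within this class, the equation $(-\partial_{\hat\rho}^2+\nu^2)(\pi e^{-\nu\hat\rho})=\tilde\pi e^{-\nu\hat\rho}$ has a unique solution with $\pi|_{\hat\rho=0}=0$.

Starting from $\pi_0=\chi A|_\Gamma$, we can therefore choose $\pi_1,\dots,\pi_N$, vanishing at $\hat\rho=0$, so that the terms of order $h,\dots,h^N$ cancel. With a cut-off $\chi_1(\rho)$ equal to $1$ near $0$ and supported in $\{\rho<\delta_0\}$, put
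\[
\mathfrak g_1=\chi_1\,e^{-w_\pm\pm S_\Gamma/h-\nu\hat\rho}\sum_{j=0}^Nh^j\pi_j .
\]
Then $\mathfrak g_1=\mathfrak g_0$ on $\Gamma$, and
\[
|L_\pm\mathfrak g_1|\le C_Nh^{N+1},\qquad|\mathfrak g_1|\le(C+C_Nh^{1/2})e^{-c\mathsf d^2-c\rho/h}.
\]
If the support of $\chi$ does not meet $\Gamma$, put $\mathfrak g_1=0$.

Finally, let $\mathfrak g=\Re(\mathfrak g_0-\mathfrak g_1)$, where $N=N(h)\to\infty$ so slowly that $C_N\le h^{-1/4}$.
\end{proof}

A \emph{chord} of a set is a difference of two distinct elements of it. For a point $(x_n,h_n)$, the \emph{rescaled variables} $(X,\sigma)$ are defined by
\begin{equation}\label{resc}
x=x_n+h_nX,\qquad s=h_n+h_n^2\sigma .
\end{equation}

\begin{Lemma}\label{approx}
There are bounded real functions $G_\pm\in C^\infty(\overline\Omega\times\R^+)$, vanishing on $\partial\Omega$, with $L_\pm G_\pm=O(s^\infty)$ uniformly in $x$, and there are finite symmetric sets $\Theta_\pm\subset\mathbb S^{d-1}$, with the following properties.

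$(i)$ No chord of $\Theta_+$ is parallel to a chord of $\Theta_-$.

$(ii)$ Let $x_n\in\Omega$, $x_n\to x_\infty\in\overline V$, $h_n\to0$ and $\dist(x_n,\partial\Omega)/h_n\to\infty$. Along a subsequence, $G_\pm$ converges locally uniformly in the variables \eqref{resc} to $F_\pm(X-2\sigma v_\pm)$. Here $v_\pm,r_\pm$ are taken at $x_\infty$, and
\begin{equation}\label{F}
F_\pm(X)=\sum_{\theta\in\Theta_\pm}c^\pm_\theta e^{ir_\pm\theta\cdot X}\ \text{ is real},\qquad\{\theta\mid c_\theta^\pm\ne0\}\text{ spans }\R^d .
\end{equation}
\end{Lemma}

\begin{proof}
We use the centers $(j/k,k^{-2})$, where $k\ge k_0$ is an integer, $j\in\mathbb Z^d$ and $j/k\in K$. Where $|\lambda|\le1/2$, the quantity $\mathsf d^2$ is comparable to $|kx-j|^2+|k-s^{-1/2}|^2$. Let $J$ be a large integer. The \emph{color} $\iota$ of a center is the class of $(j,k)$ modulo $J$.

For each color, choose a finite set $\Theta^\iota_+\subset\mathbb S^{d-1}$ which has $d$ linearly independent elements in every cap of radius $\delta_1$. We can arrange that the sets $\Theta_+^\iota$ and $-\Theta_+^\iota$, for all $\iota$, are pairwise disjoint. Let $\Theta_+$ be their union. Since $d\ge2$, there is a rotation $O$ for which $\Theta_-=O\Theta_+$ satisfies $(i)$. Put $\Theta_-^\iota=O\Theta^\iota_+$.

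At each center of color $\iota$, select $d$ linearly independent admissible directions in $\Theta_\pm^\iota$. Let $G_\pm$ be the sum of all the corresponding functions from Lemma \ref{beam}. The Gaussian bounds show that $G_\pm$ is bounded. At time $s$ only $O(s^{-(d+1)/2})$ terms are present, so $L_\pm G_\pm=O(s^\infty)$.

To prove $(ii)$, measure $\mathsf d$ at the point $(x_n,h_n)$. The centers with $\mathsf d>R_1$ contribute an amount which is small for large $R_1$, uniformly in $n$. The number of remaining centers is bounded, and for them $x_0\to x_\infty$ and $h/h_n\to1$. By Lemma \ref{beam}, each of their terms has the form
\[
\Re\big(\kappa_ne^{\pm ir_\pm\theta\cdot(X-2\sigma v_\pm)}\big)+o(1),
\]
where $\kappa_n$ is the value of $e^{E/h}$ at $(x_n,h_n)$. This gives the convergence along a subsequence.

For large $n$, some center has $\mathsf d\le C_0$, with $C_0$ independent of $J$. Its $d$ coefficients satisfy $|\kappa_n|\ge e^{-CC_0^2}$. Only centers of the same color use the same directions or their opposites. Their coefficients have total modulus at most $\frac12e^{-CC_0^2}$, if $J$ was chosen large enough. Along a subsequence the $d$ directions are constant, and so they have non-zero coefficients in the limit.
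\end{proof}

\section{The failure of the bang-bang property}

We look for exact solutions $e^{w_\pm}(G_\pm+\xi_\pm)$ with a common potential $a_0+s^{-2}\alpha$. The linearized problem is $L_\pm\xi_\pm+\alpha G_\pm=f_\pm$. We solve it by duality, and the next two lemmas provide the uniqueness which this requires.

\begin{Lemma}\label{liou}
Let $v_\pm\in\R^d$ and $r_\pm>0$, with $(v_+,r_+)\ne(v_-,r_-)$. Let $F_\pm$ satisfy \eqref{F}, with $\Theta_\pm$ as in Lemma \ref{approx}. Suppose that $z_\pm$ are bounded real solutions on $\R^{d+1}$ of
\begin{equation}\label{lim}
\pm(\partial_\sigma+2v_\pm\cdot\nabla)z_\pm-\Delta z_\pm-r_\pm^2z_\pm=0,
\end{equation}
and that
\begin{equation}\label{coup}
F_+(X-2\sigma v_+)z_++F_-(X-2\sigma v_-)z_-=0
\end{equation}
on a non-empty open set. Then $z_+=z_-=0$.
\end{Lemma}

\begin{proof}
\emph{Step 1.} The Fourier transform of $z_\pm$ is supported in the compact set
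\[
\{(\xi,\tau)\mid|\xi|=r_\pm,\ \tau+2v_\pm\cdot\xi=0\}.
\]
So $z_\pm$ is entire, and \eqref{coup} holds everywhere. A power of $\partial_\sigma+2v_\pm\cdot\nabla$ annihilates $z_\pm$. Being bounded, $z_\pm$ is then constant along $(2v_\pm,1)$. Thus $z_\pm=z^0_\pm(X-2\sigma v_\pm)$, where $z_\pm^0$ has its spectrum in the sphere of radius $r_\pm$, and
\[
|z_\pm^0(X+ib)|\le Ce^{r_\pm|b|},\qquad X,b\in\R^d.
\]
The remaining argument is symmetric in the two signs, so we may assume $r_+\le r_-$.

\emph{Step 2.} Fix $\sigma$, and write $F^\sigma_\pm,z^\sigma_\pm$ for the functions of $X\in\mathbb C^d$ in \eqref{coup}. We claim that $f=z_+^\sigma/F_-^\sigma=-z_-^\sigma/F_+^\sigma$ is entire, and bounded when $\Im X$ is bounded.

Let $\mathcal E_\pm$ be the union of the slabs $\{b\in\R^d\mid|b\cdot e|\le C_1\}$ over all chords $e$ of $\Theta_\pm$. If $C_1$ is large and $\Im X\notin\mathcal E_\pm$, one term of \eqref{F} dominates the others, and $|F^\sigma_\pm(X)|\ge c>0$. So $f$ is holomorphic where $\Im X\notin\mathcal E_+\cap\mathcal E_-$, and is bounded over bounded subsets of this region.

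By Lemma \ref{approx}$(i)$, the set $\mathcal E_+\cap\mathcal E_-$ lies within a bounded distance of finitely many subspaces of codimension two. Choose a two-dimensional subspace which meets each of them only at the origin. For any $b_0\in\R^d$, a large circle centered at $b_0$ and parallel to this subspace avoids $\mathcal E_+\cap\mathcal E_-$.

Bochner's theorem \cite[Theorem 2.5.10]{H2} states that a holomorphic function on a connected open tube extends to its convex hull. The extension takes no new values, as one sees by applying the theorem to $1/(f-c)$. We use this on the tube over a small neighborhood of the circle. It shows that $f$ is holomorphic and bounded for $\Im X$ near $b_0$, which proves the claim.

\emph{Step 3.} Let $c^-_\theta\ne0$ and $X\in\R^d$. Since $F_-$ is real, $c^-_{-\theta}\ne0$ too. Hence
\[
|F_-^\sigma(X+\zeta\theta)|\ge ce^{r_-|\Im\zeta|}\quad\text{for large }|\Im\zeta|.
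\]
As $r_+\le r_-$, Step 2 shows that the entire function $\zeta\mapsto f(X+\zeta\theta)$ is bounded. So it is constant. These directions span $\R^d$, and therefore $f$ is a real constant $f(\sigma)$:
\[
z_+^0(X-2\sigma v_+)=f(\sigma)F_-(X-2\sigma v_-).
\]
Suppose that $z_+\ne0$. Then $z^0_+=f(0)F_-$ with $f(0)\ne0$, and so $r_+=r_-$. Comparing coefficients gives $f(\sigma)=f(0)e^{2ir_-\sigma\theta\cdot(v_--v_+)}$ whenever $c^-_\theta\ne0$. Since $f$ is real, it follows that $v_+=v_-$, a contradiction. Thus $z_+=0$, and \eqref{coup} gives $z_-=0$.
\end{proof}

\begin{Lemma}\label{half}
Let $z$ be a bounded solution of one of the equations \eqref{lim} in $\{X_d>0\}\times\R$, vanishing for $X_d=0$. If $b\triangleq\pm v_\pm\cdot e_d>0$, then $z=0$.
\end{Lemma}

\begin{proof}
Let $v'$ be the tangential part of $v_\pm$. The function $\tilde z=e^{-bX_d}z$ solves
\[
\pm(\partial_\sigma+2v'\cdot\nabla)\tilde z-\Delta\tilde z+(b^2-r_\pm^2)\tilde z=0.
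\]
Its odd extension in $X_d$ solves this equation on $\R^{d+1}$, and so has a compactly supported Fourier transform. The extension is $O(e^{-b|X_d|})$. Hence its Fourier transform, tested in the other variables, is analytic in $\xi_d$. It must therefore vanish.
\end{proof}

We now set up the function spaces. Let $e(s)=\max_\pm\sup_\Omega|L_\pm G_\pm(\cdot,s)|$ and
\[
m(s)=\sup_{0<s'\le1}\big(s'^{-d-3}e(s')+e^{-1/\sqrt{s'}}\big)\exp\big(-|s^{-1/2}-s'^{-1/2}|\big).
\]
Then, for $0<s\le1$,
\begin{equation}\label{m}
m(s)=O(s^\infty),\qquad m(s)\ge e^{-1/\sqrt s},\qquad e(s)\le s^{d+3}m(s).
\end{equation}
Since $\log m$ is Lipschitz in $s^{-1/2}$, we have $m(s+\sigma s^2)/m(s)\to1$ as $s\to0$, locally uniformly in $\sigma$.

Let $s_0$ be small, and put $\mathcal O=V\times(0,s_0)$ and $\mathrm d\mu=s^{-d-2}\dd x\dd s$. A \emph{cell} is a set
\[
Q=\{|x-x_Q|_\infty<h_Q,\ |s-h_Q|<h_Q^2\},\qquad1/h_Q\in\{2,3,\dots\},\quad x_Q\in h_Q\mathbb Z^d,
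\]
which meets $\mathcal O$. The cells cover $\mathcal O$ with bounded overlap, lie in $\{s<2s_0\}$, and satisfy $\sum_Qh_Q^{d+2}\le C$. Put $\|f\|_Q=\|f\|_{L^2(Q\cap\mathcal O,\mu)}$ and $m_Q=m(h_Q)$.

Let $\mathcal B$ be the Hilbert space of smooth functions $b$ on $\R^{d+1}$, supported in $[-1,1]^{d+1}$, with
\[
\|b\|^2_{\mathcal B}=\sum_{i\in\mathbb N^{d+1}}(|i|!)^{-4}\|\partial^ib\|^2_{L^2}<\infty .
\]
It embeds in every $C^k$. It contains the Gevrey functions of order $3/2$ supported in the cube, so it is dense in $L^2((-1,1)^{d+1})$. Write
\[
b^Q(x,s)=b\Big(\frac{x-x_Q}{h_Q},\frac{s-h_Q}{h_Q^2}\Big),\qquad[f]_Q=\sup_{\|b\|_{\mathcal B}\le1}\int_{\mathcal O}fb^Q\dd\mu .
\]

A \emph{test pair} $z=(z_+,z_-)$ consists of smooth functions on $\overline\Omega\times\R^+$ which vanish on $\partial\Omega$ and have compact support in $\mathcal O$. Recall that $V$ contains $\Gamma$. By \eqref{L}, the formal adjoints of $L_\pm$ with respect to $\mu$ are
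\[
L_\pm'=\pm\big(s^2\partial_s+2s\,v_\pm\cdot\nabla\big)-s^2\Delta-r_\pm^2+O(s),
\]
where $O(s)$ is a multiplication operator. Equations for $\xi_\pm$ in $\mathcal O$ are understood by transposition against test pairs. This includes the Dirichlet condition on $\Gamma$, and imposes no condition on the rest of the boundary of $\mathcal O$. In what follows, $C$ and $c$ do not depend on $s_0$.

\begin{Lemma}\label{est}
If $s_0$ is small, every test pair satisfies
\[
\sup_Qm_Q\|z\|_Q\le C\sup_Qm_Q\big(\|L_+'z_+\|_Q+\|L_-'z_-\|_Q+[G_+z_++G_-z_-]_Q\big).
\]
\end{Lemma}

\begin{proof}
Otherwise there are test pairs $z^n$, with $s_0\le1/n$, for which the left side is more than $n$ times the supremum on the right. Let the left supremum be attained at a cell $Q_n$ with center $(x_n,h_n)$. Normalize $\|z^n\|_{Q_n}=1$, and pass to the variables \eqref{resc}. Along a subsequence, $x_n\to x_\infty\in\overline V$ and one of two cases occurs:
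\begin{itemize}
\item $\dist(x_n,\partial\Omega)/h_n\to\infty$, and the rescaled domains converge to $\R^d$;
\item $x_\infty\in\Gamma$, and the rescaled domains converge smoothly to a half-space.
\end{itemize}

For the cells meeting a fixed compact set in $(X,\sigma)$, we have $m_Q/m_{Q_n}\to1$. So on each unit box, the $L^2$ norm of $z^n$ is eventually bounded by a constant independent of the box, and $L_\pm'z^n_\pm\to0$ in $L^2$. The coefficients of the rescaled operators converge locally uniformly to those of \eqref{lim}, with $v_\pm,r_\pm$ taken at $x_\infty$.

Caccioppoli's inequality bounds the zero extensions of $z^n$ locally in $L^2_\sigma H^1_X$. The Aubin--Lions lemma gives compactness in $L^2$ on interior compact sets. The $H^1$ bound prevents concentration at the boundary. Thus a subsequence converges in $L^2_{\rm loc}(\R^{d+1})$ to some $z\ne0$. This limit solves \eqref{lim}, with zero boundary values in the second case. Its $L^2$ norms on unit boxes are uniformly bounded, so $z$ is bounded by local regularity.

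In the second case, Lemma \ref{weights}$(c)$ and Lemma \ref{half} give $z=0$. In the first case, we have $[G_+z^n_++G_-z_-^n]_{Q_n}\to0$. Lemma \ref{approx} and the density of $\mathcal B$ then give \eqref{coup} on the unit cube. So Lemma \ref{weights}$(b)$ and Lemma \ref{liou} give $z=0$. Both cases are contradictory.
\end{proof}

Let $\mathcal X$ be the Banach space of triples $\mathsf x=(\xi_+,\xi_-,(b_Q)_Q)$, where $\xi_\pm$ are functions on $\mathcal O$ and $b_Q\in\mathcal B$. Let $\mathcal Y$ be the Banach space of pairs $f=(f_+,f_-)$ of functions on $\mathcal O$. The norms are
\[
\|\mathsf x\|_{\mathcal X}=\sup_Q\frac{\|\xi\|_Q+\|b_Q\|_{\mathcal B}}{m_Q},\qquad\|f\|_{\mathcal Y}=\sup_Q\frac{\|f\|_Q}{h_Q^{d+2}m_Q}.
\]
To $\mathsf x$ we associate the smooth function $\alpha=\sum_Q(b_Q)^Q$. It vanishes for $s\ge2s_0$ and satisfies
\begin{equation}\label{alpha}
|\partial_x^i\partial_s^j\alpha|\le C_{ij}\,s^{-|i|-2j}m(s)\|\mathsf x\|_{\mathcal X}.
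\end{equation}

\begin{Lemma}\label{solve}
Let $s_0$ be small, and let $f^*\in\mathcal Y$ satisfy $|f_\pm^*|\le C_2s^{d+3}m(s)$, where $C_2$ is a fixed constant. Then there is $\mathsf x\in\mathcal X$, with $\|\mathsf x\|_{\mathcal X}\le1$, such that
\begin{equation}\label{nonlin}
(L_\pm+\alpha)(G_\pm+\xi_\pm)=f^*_\pm\quad\text{in }\mathcal O .
\end{equation}
\end{Lemma}

\begin{proof}
\emph{The linear problem.} Let $f\in\mathcal Y$. Since $\sum_Qh_Q^{d+2}\le C$, Lemma \ref{est} gives, for every test pair,
\[
\Big|\int_{\mathcal O}f\cdot z\dd\mu\Big|\le C\|f\|_{\mathcal Y}\sum_Qm_Q\big(\|L_+'z_+\|_Q+\|L_-'z_-\|_Q+[G_+z_++G_-z_-]_Q\big).
\]
The last sum is the norm of a linear image of $z$ in the $\ell^1$ sum, with weights $m_Q$, of the spaces $L^2(Q\cap\mathcal O,\mu)^2\times\mathcal B^*$. By the Hahn--Banach theorem, there are $(\xi_{+,Q},\xi_{-,Q},b_Q)$, of norm at most $Cm_Q\|f\|_{\mathcal Y}$, which represent the functional $z\mapsto\int f\cdot z\dd\mu$. Put $\xi_\pm=\sum_Q\chi_Q\xi_{\pm,Q}$. We obtain $\mathsf x=\mathcal R(f)$ with
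\[
\mathcal A\mathsf x\triangleq(L_\pm\xi_\pm+\alpha G_\pm)_\pm=f,\qquad\|\mathcal R(f)\|_{\mathcal X}\le C\|f\|_{\mathcal Y}.
\]

\emph{The nonlinear problem.} Equation \eqref{nonlin} reads $\mathcal A\mathsf x+\mathcal P(\mathsf x)=f$, where
\[
\mathcal P(\mathsf x)=(\alpha\xi_\pm)_\pm,\qquad f=(f^*_\pm-L_\pm G_\pm)_\pm.
\]
By \eqref{m} and \eqref{alpha}, we have $\|f\|_{\mathcal Y}\le Cs_0$ and
\[
\|\mathcal P(\mathsf x)-\mathcal P(\mathsf x')\|_{\mathcal Y}\le C(\|\mathsf x\|_{\mathcal X}+\|\mathsf x'\|_{\mathcal X})\|\mathsf x-\mathsf x'\|_{\mathcal X}.
\]
Define $\mathsf x_0=0$, $\mathsf x_1=\mathcal R(f)$ and $\mathsf x_{n+1}=\mathsf x_n+\mathcal R(\mathcal P(\mathsf x_{n-1})-\mathcal P(\mathsf x_n))$. Then $\mathcal A\mathsf x_{n+1}+\mathcal P(\mathsf x_n)=f$. For small $s_0$, induction gives $\|\mathsf x_{n+1}-\mathsf x_n\|_{\mathcal X}\le C2^{-n}s_0$. The limit is the required solution.
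\end{proof}

\begin{Proposition}\label{flux}
Let $a_0,k,\varepsilon,T$ be as in Theorem \ref{th3}$(i)$. There are a smooth potential $a$, with $a=a_0$ for $t\notin(T-\varepsilon,T)$ and $\|a-a_0\|_{C^k}<\varepsilon$, a time $t_1\in(0,T)$, and functions $y,u,\psi$ such that:

$(i)$ $y\in C([t_1,T];L^2(\Omega))$ solves the equation and boundary condition in \eqref{state} on $(t_1,T)$, with $y(T)=0$ and $\|u(t)\|\le Ce^{-c/(T-t)}$;

$(ii)$ $\psi\in C([0,T);L^2(\Omega))$ solves \eqref{adjoint}, and $\sup_{t<T}\|\psi(t)\|_\omega<\infty$;

$(iii)$ $\ell\triangleq\lim_{t\to T}\langle y(t),\psi(t)\rangle$ exists and is not zero.
\end{Proposition}

\begin{proof}
\emph{Step 1. Exact solutions.} Take $s_0$ small. Choose a cell $Q^*$ with $h\triangleq h_{Q^*}\in[s_0/5,s_0/4]$ and $|x_{Q^*}-x^*|_\infty\le h$. Then $Q^*\subset D\times(s_0/6,s_0/3)$. Apply Lemma \ref{solve} with
\[
f_+^*=s^{d+3}m(s)\,G_-\chi_{Q^*},\qquad f^*_-=0 .
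\]
Put $a=a_0+s^{-2}\alpha$ for $s>0$, and $a=a_0$ for $s\le0$. By \eqref{m} and \eqref{alpha}, $a$ is smooth and has the stated properties when $s_0$ is small.

The functions $y_\pm=e^{w_\pm}(G_\pm+\xi_\pm)$ satisfy
\[
(\mp\partial_s-\Delta+a)y_\pm=s^{-2}e^{w_\pm}f^*_\pm\quad\text{in }\mathcal O.
\]
Take $\chi\in C^\infty(\overline\Omega)$, equal to $1$ near $\overline D$ and with compact support in $V$. Near the compact set $\operatorname{supp}\chi\setminus(D\cup\Gamma)$ we have $w_\pm\le-c/s$. Since $\|G_\pm+\xi_\pm\|_Q\le C$ for all cells, interior estimates give
\begin{equation}\label{small}
|y_\pm|+|\nabla y_\pm|\le Ce^{-c/s}\quad\text{on }\operatorname{supp}\chi\setminus(D\cup\Gamma),\qquad0<s\le3s_0/4 .
\end{equation}
Thus $\tilde y_\pm=\chi y_\pm$ solve the Dirichlet problems
\[
(\mp\partial_s-\Delta+a)\tilde y_\pm=s^{-2}e^{w_\pm}f_\pm^*+g_\pm\quad\text{in }\Omega\times(0,3s_0/4),
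\]
where $g_\pm=-2\nabla\chi\cdot\nabla y_\pm-y_\pm\Delta\chi$ is supported in $\omega$ and $|g_\pm|\le Ce^{-c/s}$. At first this holds by transposition. The sources are in $L^2$ locally in time. After a cut-off in time, the uniqueness of solutions by transposition shows that $\tilde y_\pm$ are strong solutions.

\emph{Step 2. The pairing.} Let $I(s)=\langle\tilde y_+(s),\tilde y_-(s)\rangle$. We have $w_++w_-\le\gamma/s$ on $V$. Averaging over $(s_0/2,3s_0/4)$ gives a time $s'$ in this interval with $|I(s')|\le Ce^{2\gamma/s_0}$. By the equations,
\[
I(0^+)=I(s')+\int_0^{s'}\big(\langle g_+,\tilde y_-\rangle-\langle\tilde y_+,g_-\rangle\big)\dd s+\int_{Q^*}e^{w_++w_-}s^{2d+3}m(s)\,G_-(G_-+\xi_-)\dd\mu .
\]
The first integral converges and is $O(1)$, by \eqref{small}. On $Q^*$ we have $w_++w_-=\gamma/h+O(1)$. Lemma \ref{approx}$(ii)$ gives $\|G_-\|_{Q^*}\ge c$ for small $s_0$, whereas $\|\xi_-\|_{Q^*}\le m(h)\to0$. So the last integral is at least
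\[
c\,h^{2d+3}e^{-1/\sqrt h}e^{\gamma/h}\ge e^{3\gamma/s_0}.
\]
We fix $s_0$ so small that $I(0^+)>0$.

\emph{Step 3. Conclusion.} Put $t_1=T-s_0/6$, $y=\tilde y_+$ and $u=g_+$. Since $u$ is bounded, $y$ is continuous in $L^2(\Omega)$ up to $t=T$. As $\Phi_+<0$ on $K$, the mean of $\|y\|^2$ over $(s,2s)$ tends to zero with $s$. So $y(T)=0$, which proves $(i)$.

Let $\psi_1$ solve the Dirichlet problem $(\partial_s-\Delta+a)\psi_1=g_-$ with $\psi_1|_{s=0}=0$. It is bounded in $L^2(\Omega)$. The function $\psi=\tilde y_--\psi_1$ solves \eqref{adjoint} near $t=T$, and we continue it as a solution down to $t=0$. Then \eqref{small} gives $(ii)$. Finally, $\langle y,\psi_1\rangle\to0$ as $t\to T$, so $\ell=I(0^+)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
$(i)$ Take $a,y,u,\psi$ from Proposition \ref{flux}. Then $\chi_\omega\psi\in Z_{T,q}$ for every $q$, and
\begin{equation}\label{final}
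\langle y(t_1),\psi(t_1)\rangle+\int_{t_1}^T\langle u,\chi_\omega\psi\rangle\dd t=\ell\ne0 .
\end{equation}
Since $y(T)=0$, the left side vanishes when $\psi$ is replaced by any $\varphi(\cdot;T,z)$.

Suppose that $\chi_\omega\varphi(\cdot;T,z_n)\to\chi_\omega\psi$ in $L^q(0,T;L^2(\omega))$. By \eqref{obs}, the functions $\varphi(\cdot;T,z_n)$ converge in $C([0,t_1];L^2(\Omega))$ to a solution of \eqref{adjoint} which agrees with $\psi$ on $\omega\times(0,t_1)$. Applying \eqref{obs} on $(0,t_1)$ to the difference, we see that this solution is $\psi$. Passing to the limit contradicts \eqref{final}. Hence $Y_{T,q}\ne Z_{T,q}$. The remaining assertions follow from the proof of Theorem \ref{th1} and Lemma \ref{gap}.

$(ii)$ Use Proposition \ref{flux} with $a_0=0$ and $T=1$. Choose $\kappa>0$ with $\kappa|\ell|>2M_2\sup_t\|\psi(t)\|_\omega$. Then choose $t_2\in(t_1,1)$ so close to $1$ that
\[
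|\langle y(t_2),\psi(t_2)\rangle|\ge|\ell|/2,\qquad\kappa\|u\|_{L^\infty(t_2,1;L^2(\Omega))}<M_1 .
\]
Move the origin of time to $t_2$, and put $y_0=\kappa y(t_2)$ and $u_0=\kappa u$. The time interval has length less than one. So the hypotheses of Lemma \ref{gap} hold for all $p\in(1,\infty]$ and all $M\in[M_1,M_2]$, and $u_0$ is an optimal control of norm less than $M_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Proposition \ref{balls} gives $(iv)\Rightarrow(iii)$, and Theorem A gives $(iii)\Rightarrow(i)$. The implication $(i)\Rightarrow(ii)$ is trivial, and Theorem \ref{th3} gives $(ii)\Rightarrow(iv)$.
\end{proof}

\end{document}
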